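# Gradient Flow with Annealed Weight Decay Reaches the Information-Theoretic Recovery Threshold at Any Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider gradient flow for a shallow quadratic network in the Gaussian teacher–student model of Martin, Biroli and Bach. With constant weight decay, a wide student converges to the nuclear-norm estimator, which needs three samples per parameter to recover a narrow teacher. We prove that $1+\epsilon$ samples per parameter suffice if the weight decay is lowered first slowly and then quickly. This is optimal. It holds from almost every initialization and for every student at least as wide as the teacher. It covers Gaussian teachers of every width up to $d/300$, and explicit classes of deterministic teachers that are narrow or nearly of full rank. More generally, we solve the long-time equations of the model in closed form in the presence of a spectral gap, and prove that the annealed flow follows their solution into the nonconvex regime. With label noise and a narrow Gaussian teacher, its error matches the Bayes-optimal formula. The main tool is a Kac–Rice bound that loses only a polynomial factor.

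## 1 Introduction

A network cannot be identified from fewer samples than it has parameters. Whether ordinary training can succeed with that many is far from clear, because the empirical loss then looks nothing like the population loss. Quadratic networks make the question precise. A teacher with $p$ neurons in dimension $d$ is a positive semidefinite matrix $Z^*$ of rank $p$, with
$$n_{\rm dof}=pd-p(p-1)/2$$
free parameters.

**The price of width.** Martin, Biroli and Bach (2026), henceforth MBB, predict the recovery threshold of gradient flow as a function of the student width $m$. For a narrow teacher and $m\ge d$, it is about $3n_{\rm dof}$ when a constant weight decay is sent to zero after training, and at least $d^2/4$ without weight decay. Their equations give $n_{\rm dof}$ only at matched width. That prediction concerns a nonconvex regime and rests on an ansatz. It is also delicate: for $m=p=1$, the numerical analysis of Kamali and Urbani (2023) finds that unregularized gradient descent stays trapped up to $n\approx2.28\,d$.

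**A schedule for the weight decay.** We show that the threshold $n_{\rm dof}$ is reached, at every width, once the weight decay depends on time. A large weight decay leaves exactly $p$ active directions, which are only partly aligned with the teacher. If it is then removed before the other directions can grow back, the flow follows a curve of rank-$p$ local minimizers. We prove that this curve ends at the teacher.

### 1.1 Related Works

The nuclear-norm threshold is known precisely (Donoho et al., 2013), and Erba et al. (2025) describe the convex estimator for quadratic networks with $m\ge d$. For rank-constrained students, MBB and Girardin et al. (2026) derive replica-symmetric equations and leave their proof open.

Guarantees for nonconvex local methods typically need a large or unspecified multiple of $pd$ samples, often through restricted isometry (Stöger and Zhu, 2024; McRae and Zhang, 2026; Wu et al., 2026). Message passing with tailored denoisers is predicted by state evolution to reach or approach $n_{\rm dof}$ (Romanov and Gavish, 2018; Maillard et al., 2024). The Bayes-optimal error was computed by Maillard et al. (2024) and established by Xu et al. (2025). MBB ask whether gradient methods match these static predictions.

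Our proof builds on several earlier ideas. Following minimizers along a deformation is graduated nonconvexity (Blake and Zisserman, 1987). A varying $\ell_2$ penalty appears in the message-passing algorithm of Ma et al. (2019) for phase retrieval. Celentano et al. (2023) combine the Kac–Rice formula with Gaussian comparison to prove local convexity, and Asgari et al. (2025) use the formula to obtain sharp asymptotics. The role of the replicon condition in nonconvex estimation is studied by Vilucchio et al. (2025).

### 1.2 Contributions

**1. Optimal recovery at any width.** For the teachers listed in Theorem 1, annealed gradient flow succeeds with $(1+\epsilon)n_{\rm dof}$ samples. For every teacher of width $o(d)$ and bounded condition number, it strictly improves on the nuclear norm.

**2. Long-time equations in the nonconvex regime.** With a spectral gap, the equations of MBB reduce to a conic. Theorem 2 proves that the annealed flow follows it under an explicit stability condition.

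**3. Label noise.** For narrow Gaussian teachers, Corollary 3 attains the Bayes-optimal formula.

**4. A Kac–Rice bound with polynomial loss.** Proposition D.1 compares the effective noise at a critical point with a GOE matrix. Its precision lets us control individual eigenvalues, which a computation at exponential scale $d^2$ cannot see.

## 2 Setting

### 2.1 Notation and Conventions

The space $\mathcal S_d$ of symmetric matrices carries the Frobenius inner product, and $\|\cdot\|$ is always a Euclidean norm. For $Y\in\mathcal S_d$, we write $Y^+$ for its positive part and $Y^\dagger$ for its pseudo-inverse. The matrix $Y_{(p)}$ keeps the $p$ largest eigenvalues of $Y$ and sets the others to zero. A GOE matrix $\mathcal G$ satisfies $\mathbb E\langle\mathcal G,H\rangle^2=2\|H\|^2/d$. "With high probability" means with probability tending to one as $d\to\infty$.

### 2.2 Model

We observe $z_k=\operatorname{tr}(X_kZ^*)+\sqrt\Delta\,\zeta_k$ for $k\le n$. The $X_k$ are GOE matrices, the $\zeta_k$ are standard Gaussians, and all are independent. This is the Gaussian surrogate for quadratic networks used by MBB. For $W\in\mathbb R^{d\times m}$, set
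$$F_\lambda(Z)=\frac d{4n}\sum_{k=1}^n\big(\operatorname{tr}(X_kZ)-z_k\big)^2+\lambda\operatorname{tr}Z,\qquad f_\lambda(W)=F_\lambda(WW^\top).$$

### 2.3 Optimization

We study
$$\dot W(t)=-\nabla f_{\lambda(t)}(W(t)),\qquad Z(t)=W(t)W(t)^\top .$$
For constant $\lambda$, this is the flow of MBB. The *annealed flow* with parameters $\lambda_0>\lambda_\infty\ge0$ and tolerance $\eta\in(0,d^{-3}]$ has two stages.

- **Slow stage.** The weight decay goes down from $\lambda_0+d^2$ to $\lambda_0$ in steps of $d^{-4}$. Each value, including the last, is kept until the first integer time at which $f_\lambda(W)\le\min_{Z\succeq0}F_\lambda(Z)+\eta$. This stage ends at a time $t_\eta$.
- **Fast stage.** The weight decay goes down linearly from $\lambda_0$ to $\lambda_\infty$ during $[t_\eta,t_\eta+d]$, and then stays constant.

When $m\ge d$, the proof shows that the slow stage can be reduced to training at the single value $\lambda_0$.

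### 2.4 High-Dimensional Limit

**Assumption 1.** As $d\to\infty$:

- *Scaling.* The teacher $Z^*\succeq0$ has rank $p\ge1$, with $p/d\to\kappa^*\in[0,1)$. Moreover $c_d=n/(pd)\to c\in(0,\infty)$, and $\Delta=2p\delta/d$ for a fixed $\delta\ge0$.
- *Teacher spectrum.* The nonzero eigenvalues $\theta_1\ge\dots\ge\theta_p$ lie in $[1-o(1),\tau+o(1)]$, and their empirical law converges to $\nu^*$.

The lower bound $1$ only fixes the scale. The *Gaussian teacher* is $Z^*=(1-\sqrt{\kappa^*})^{-2}d^{-1}\sum_{i\le p}w_i^*w_i^{*\top}$, with independent standard Gaussian vectors $w_i^*$. It satisfies the assumption almost surely. We set
$$s=1-\kappa^*,\qquad \bar c=c-1+\frac{\kappa^*}2,\qquad A=s\int\frac{d\nu^*}{\theta},\qquad B=s^2\int\frac{d\nu^*}{\theta^2}-s\kappa^*\Big(\int\frac{d\nu^*}{\theta}\Big)^2 .$$
The condition $\bar c>0$ means $\lim n/n_{\rm dof}>1$. For $\kappa^*>0$, it reads $\lim n/d^2>\kappa^*-\kappa^{*2}/2$.

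## 3 Main Results

Section 3.1 states the recovery theorem. Section 3.2 gives the general result behind it, and Section 3.3 treats label noise. The proofs are in the appendices.

### 3.1 Perfect Recovery Threshold

**Theorem 1.** *Let $\delta=0$ and $\lim n/n_{\rm dof}>1$. Suppose that one of the following holds.*

- *(a) The teacher is Gaussian and $\kappa^*\le1/300$.*
- *(b) $(3s-2\tau)^3>81\kappa^*s\tau^2$. This includes $\tau<3/2$ with $\kappa^*=0$, and $\tau=1$ with $\kappa^*\le1/100$.*
- *(c) $1-\kappa^*\le1/(81\tau^2)$.*
- *(d) $\kappa^*=0$ and $c>\int\big(3-\frac4\theta+\frac3{2\theta^2}\big)\,d\nu^*(\theta)$.*

*Then there is $\lambda_0>0$, depending only on $(c,\kappa^*,\nu^*,\tau)$, such that the following holds with high probability. For every $m\ge p$ and Lebesgue-almost every $W(0)$, the annealed flow with $\lambda_\infty=0$ has $t_\eta<\infty$, converges for all small $\eta$, and satisfies*
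$$\lim_{\eta\to0}\ \lim_{t\to\infty}Z(t)=Z^* .$$
*If $m=p$, then $Z(t)\to Z^*$ exponentially fast for all small enough $\eta$.*

In cases (a)–(c), the only requirement on the sample size is $\lim n/n_{\rm dof}>1$. In case (d) the condition number is arbitrary, and the integral is always smaller than the nuclear-norm value $3$.

**Optimality.** Suppose that $n<n_{\rm dof}$ and that $Z^*$ has a density on the manifold of rank-$p$ matrices, as the Gaussian teacher does. Almost surely, the measurement map is a submersion at almost every point of this manifold, with fibres of positive dimension. The set of teachers that a given estimator recovers meets each fibre at most once, so it is negligible by Fubini's theorem. No method can therefore improve on $n_{\rm dof}$.

### 3.2 Long-Time Equations in the Nonconvex Regime

MBB describe the trained student as a spectral truncation of $Z^*+\sqrt\xi\,\mathcal G-qI$. We are interested in values of $\xi$ for which the $p$ largest eigenvalues separate from the others. Define
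$$x_\xi(\omega)=\omega+\xi\Big(\frac s\omega+\kappa^*\int\frac{d\nu^*(\theta)}{\omega-\theta}\Big),\qquad \operatorname{Gap}(\xi)=\{x_\xi(\omega):0<\omega<1,\ x_\xi'(\omega)>0\}.$$
The function $x'_\xi$ is concave on $(0,1)$ and decreases with $\xi$. Hence $\operatorname{Gap}(\xi)$ is an open interval whose length decreases with $\xi$. Its endpoints are continuous as long as it is nonempty.

When it is nonempty, let $\nu_\xi^+$ and $\nu_\xi^-$ be the limiting empirical laws of the $p$ largest and the $d-p$ smallest eigenvalues of $Z^*+\sqrt\xi\,\mathcal G$ (Lemma B.1). The normalized squared susceptibility is
$$\mathcal R(\xi,q)=\frac{\kappa^*}2+s\iint\Big(\frac{x-q}{x-y}\Big)^2d\nu^+_\xi(x)\,d\nu^-_\xi(y).$$
The integrals in the matched-width equations of MBB can then be computed by residues (Appendix B). The equations become
$$q^2-4Aq\xi+3B\xi^2=2\bar c\,\xi-\delta,\qquad r=\frac{\bar c+Aq-B\xi}{c},\qquad\lambda=qr. \tag{1}$$
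We use the larger root
$$q(\xi)=2A\xi+\sqrt{(4A^2-3B)\xi^2+2\bar c\,\xi-\delta},$$
and write $r(\xi)$ and $\lambda(\xi)$ for the corresponding values.

**Definition.** An interval $[\xi_\infty,\xi_0]$ with $0\le\xi_\infty<\xi_0$ is *admissible* if $q=q(\xi)$ is real on it and:

1. $\operatorname{Gap}(\xi)\ne\emptyset$ and $q<\sup\operatorname{Gap}(\xi)$ on the whole interval;
2. $r>0$ and $\mathcal R(\xi,q)<c$ on the whole interval, and $2Aq>3B\xi$ wherever $\xi>0$;
3. $q(\xi_0)\in\operatorname{Gap}(\xi_0)$.

The function $\lambda(\xi)$ is then strictly increasing (Appendix E.1). The third condition says that the convex estimator at $\lambda(\xi_0)$ has rank exactly $p$.

**Theorem 2.** *Let $[\xi_\infty,\xi_0]$ be admissible, and set $\lambda_0=\lambda(\xi_0)$ and $\lambda_\infty=\lambda(\xi_\infty)$. With high probability there is a matrix $\hat Z$ of rank $p$ such that*
$$\frac1p\|\hat Z-Z^*\|^2=2c\,\xi_\infty-\delta+o(1),\qquad\frac1pF_0(\hat Z)=c\,\xi_\infty r(\xi_\infty)^2+o(1),$$
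*and such that, for every $m\ge p$ and almost every $W(0)$, the annealed flow has $t_\eta<\infty$ and*
$$\lim_{t\to\infty}\ \lim_{\eta\to0}Z(t_\eta+t)=\hat Z .$$
*If $m=p$, then $Z(t)\to\hat Z$ exponentially fast for all small $\eta$. If $\xi_\infty=0$, then $\hat Z=Z^*$ exactly, the flow converges for all small $\eta$, and the two limits can be exchanged.*

Once $q$ enters the support of $\nu_\xi^-$, the gradient of $F_\lambda$ at the tracked point has negative eigenvalues. That point is then not the convex estimator, and for $m>p$ it is a saddle of $f_\lambda$. The slow stage makes the unstable coordinates so small that they have no time to grow.

### 3.3 Label Noise and Bayes-Optimal Learning

**Corollary 3.** *Let $\kappa^*=0$ and let $\nu^*$ be the point mass at $1$, as for a Gaussian teacher of width $o(d)$. Suppose that $2c>1+\delta$ and $(c,\delta)\ne(1,0)$. Then Theorem 2 applies with*
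$$\frac1p\|\hat Z-Z^*\|^2\longrightarrow2c\Big(1-c+\sqrt{(1-c)^2+\delta}\Big)-\delta .$$

This expression is the small-width limit of the Bayes-optimal error of Maillard et al. (2024). For $2c\le1+\delta$, their limit equals $1$, the error of the zero estimator.

## 4 Conclusion and Perspectives

For the teachers in Theorem 1(a)–(c), overparameterization has no cost in samples once the weight decay is scheduled. The threshold that MBB predict at matched width is then attained at every width.

**What is not proved.** The results concern GOE measurements, and we do not transfer them to the rank-one measurements of an actual quadratic network. We do not bound the duration of the slow stage. That stage only solves a convex program, and the ramp that follows takes time $d$. The conjectures of MBB on constant weight decay are not settled here.

**Other teachers.** For intermediate $\kappa^*$ or badly conditioned teachers, an admissible interval may fail to exist just above $n_{\rm dof}$. We do not know the best threshold that a weight decay schedule can reach in those cases.

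## A Guide to the Appendices

To each critical point we attach an effective noise matrix. The proof alternates between two implications. If this matrix looks like a GOE matrix, then the point satisfies a stability condition. Conversely, with high probability, every stable point has a GOE-like noise matrix and a positive Hessian. This allows an induction along a fine grid of values of $\lambda$.

| Appendix | Content |
|---|---|
| B | Spectral computations and typical noise |
| C | Expected determinant of the Hessian |
| D | Kac–Rice bound |
| E | Construction of the curve of local minimizers |
| F | Proof of Theorem 2 |
| G | Proofs of Theorem 1 and Corollary 3 |

In Appendices B–F, an admissible interval is fixed and $d$ is large. The constants $C<\infty$ and $\gamma>0$ may change from line to line. They do not depend on $d$, nor on the tolerance $\epsilon$ introduced below. We use the variables
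$$\sigma=\sqrt\xi,\qquad h=q/\sigma .$$
If $\xi_\infty=0$, then $\delta=0$ and $\bar c>0$, and $h$ extends continuously by $\sqrt{2\bar c}$. The admissible interval thus gives a compact arc in the $(\sigma,h)$ plane. The subscript $0$ refers to its endpoint $\xi_0$.

## B Spectral Computations

### B.1 The Leading Eigenvalues

Let $y_1\ge\dots\ge y_d$ be the eigenvalues of $Z^*+\sigma G$, and suppose that $y_p>y_{p+1}$. Put $Y=Z^*+\sigma G-qI$. Let $\Pi$ be the projector on its $p$ leading eigenvectors, and let $\chi$ be the differential of $Y\mapsto Y_{(p)}$.

The operator $\chi$ is self-adjoint and fixes $Y_{(p)}$ and $\Pi$. It equals $1$ on the leading diagonal block and $0$ on the other diagonal block. On the off-diagonal block, its eigenvalues are $(y_i-q)/(y_i-y_j)$ for $i\le p<j$. The gradient of $\frac12\|Y_{(p)}\|^2$ is $Y_{(p)}$.

**Lemma B.1.** *Let $G=\mathcal G$ and $\operatorname{Gap}(\xi)\neq\emptyset$. In probability,*
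$$y_{p+1}\le\inf\operatorname{Gap}(\xi)+o(1),\qquad y_p\ge\sup\operatorname{Gap}(\xi)-o(1).$$
*The limits $\nu_\xi^\pm$ exist, and*
$$\frac1p\|Y_{(p)}\|^2\to J(\xi,q):=\int(\theta-q)^2d\nu^*+(2-\kappa^*)\xi-2Aq\xi+B\xi^2,\qquad\frac{\operatorname{tr}\chi}{pd}\to\frac12\partial_\xi J .$$

*Proof.* We use two known facts.

- (Biane, 1997.) Let $\mu_\xi$ be the free convolution of a law $\mu$ with the semicircle law of variance $\xi$, and let $x(\omega)=\omega+\xi\int(\omega-\theta)^{-1}d\mu$. Suppose $\omega\in\mathbb C\setminus\operatorname{supp}\mu$ satisfies $\xi\int|\omega-\theta|^{-2}d\mu<1$. Then $x(\omega)\notin\operatorname{supp}\mu_\xi$, and the Stieltjes transform of $\mu_\xi$ satisfies $\mathfrak m_\xi(x(\omega))=(x(\omega)-\omega)/\xi$.
- (Fan et al., 2021.) If $\mu$ is the empirical spectral law of $Z^*$, then with high probability the spectrum of $Z^*+\sqrt\xi\,\mathcal G$ lies within $o(1)$ of $\operatorname{supp}\mu_\xi$.

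Take a real $\omega$ that satisfies Biane's conditions with a fixed margin. It also satisfies them for all smaller $\xi$. Eigenvalues are Lipschitz in $\sqrt\xi$, so none crosses $x(\omega)$ as the variance goes from $0$ to $\xi$. The number of $y_i$ above $x(\omega)$ is therefore the number of eigenvalues of $Z^*$ above $\omega$. Taking $\omega\in(0,1)$ gives the bounds on $y_p$ and $y_{p+1}$.

*Case $\kappa^*=0$.* Here $\xi<1$. Round the $\theta_i$ to a fine fixed grid, and apply the counting statement at the midpoints of the grid. This gives $\max_{i\le p}|y_i-\theta_i-\xi/\theta_i|\to0$, and hence the formula for $J$. The law $\nu^-_\xi$ is the semicircle law, whose Stieltjes transform at $\theta+\xi/\theta$ is $1/\theta$. Thus
$$\frac{\operatorname{tr}\chi}{pd}\to\int\frac{\theta+\xi/\theta-q}{\theta}\,d\nu^*=\frac12\partial_\xi J .$$

*Case $\kappa^*>0$.* Let $\mu$ be the limiting spectral law of $Z^*$. The laws $\nu_\xi^\pm$ are the normalized restrictions of $\mu_\xi$ to the two sides of the gap. Take a vertical line through a point of $(0,1)$ where $x_\xi'>0$, and close it by a large half-circle on the right. Biane's condition holds on this contour, and its image under $x_\xi$ winds once around the upper part of the support. Integration by parts gives
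$$\kappa^*\int x^j\,d\nu^+_\xi=\frac1{(j+1)\xi}\cdot\frac1{2\pi i}\oint x_\xi(\omega)^{j+1}d\omega=\int x^jd\mu_\xi-\frac{\operatorname{Res}_0\,x_\xi^{j+1}}{(j+1)\xi}.$$
With $a_j=\int\theta^{-j}d\nu^*$, we have
$$x_\xi(\omega)=\frac{\xi s}\omega-\xi\kappa^*a_1+(1-\xi\kappa^*a_2)\,\omega+O(\omega^2).$$
The first two moments of $\mu_\xi$ are $\kappa^*\int\theta\, d\nu^*$ and $\kappa^*\int\theta^2d\nu^*+\xi$. Hence
$$\int x\,d\nu_\xi^+=\int\theta\,d\nu^*+A\xi,\qquad\int x^2d\nu^+_\xi=\int\theta^2d\nu^*+(2-\kappa^*)\xi+B\xi^2,$$
which gives $J$.

Finally, Burgers' equation $\partial_\xi\mathfrak m_\xi=-\mathfrak m_\xi\mathfrak m_\xi'$ gives
$$\kappa^*\partial_\xi J=\frac1{2\pi i}\oint(x-q)\,\mathfrak m_\xi(x)^2dx=\iint\frac{\varphi(x)-\varphi(y)}{x-y}\,d\mu_\xi(x)\,d\mu_\xi(y).$$
Here $\varphi(x)=x-q$ above the gap and $\varphi=0$ below it. The right side is the limit of $2d^{-2}\operatorname{tr}\chi$. ∎

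### B.2 Typical Noise

Fix $\bar\sigma>\sigma_0$ with $\operatorname{Gap}(\bar\sigma^2)\ne\emptyset$. Let $\bar h$ exceed by $4$ the maximum of $h$ on the arc. Put
$$U=\frac{Y_{(p)}-Z^*}{\sigma},\qquad\mathcal I=\frac12\partial_\xi J=1-\frac{\kappa^*}2-Aq+B\xi .$$
A pair $g=(G,g_0)\in\mathcal S_d\oplus\mathbb R$ is *$\epsilon$-typical* if $\|G\|_{\rm op}\le2+\epsilon$, $|g_0|\le\epsilon$, and the following hold up to an error $\epsilon$ for all $0<\sigma\le\bar\sigma$ and $|h|\le\bar h$: the two eigenvalue bounds of Lemma B.1, and
$$
\begin{aligned}
\tfrac1p\|U\|^2&=2-\kappa^*+h^2-4Aq+3B\xi, &\qquad \tfrac1p\langle G,U\rangle&=2\mathcal I,\\
\tfrac1p\langle U,(1-\chi)U\rangle&=2Aq-3B\xi, & \tfrac1{pd}\operatorname{tr}\chi&=\mathcal I,\\
\tfrac1p\langle\Pi,U\rangle=2A\sigma-h,\quad\tfrac1p\operatorname{tr}U&=A\sigma-h, & \tfrac1{pd}\operatorname{tr}\chi^2&=\mathcal R(\xi,q).
\end{aligned}\tag{2}
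$$
Let $\mathbf g$ be the isotropic Gaussian vector of $\mathcal S_d\oplus\mathbb R$ with variance $2/d$. Its first component is a GOE matrix.

**Lemma B.2.** *For small $\epsilon$, every point within distance $1/d$ of an $\epsilon$-typical point is $2\epsilon$-typical. Moreover, $\mathbf g$ is $\epsilon$-typical with probability at least $1-e^{-\gamma_\epsilon d}$, for some $\gamma_\epsilon>0$.*

*Proof.* We have $Y_{(p)}=\frac1{2\pi i}\oint z(z-Y)^{-1}dz$. So on matrices of bounded norm with a gap bounded below, the derivatives of this map of any fixed order are bounded in operator norm. Also,
$$U=\int_0^1\chi_t(G-hI)\,dt,$$
where $\chi_t$ is the differential at $Z^*+t\sigma(G-hI)$. Thus $U$ is bounded and Lipschitz in $(\sigma,h,G)$ for the operator norm, uniformly down to $\sigma=0$.

The matrices $U$, $\chi U$ and $\Pi$ have rank at most $2p$. Together with Weyl's inequality, this shows that all the left sides in (2) are $C$-Lipschitz. The first assertion follows. By equicontinuity and Gaussian concentration, the second reduces to convergence in probability at fixed $\sigma>0$ and $h$.

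The two traces are given by Lemma B.1. For the other quantities, scaling gives, for $\beta$ near $1$,
$$\frac1p\big\|(\beta Z^*+\sigma\mathcal G-qI)_{(p)}\big\|^2\to\int(\beta\theta-q)^2d\nu^*+(2-\kappa^*)\xi-\frac{2Aq\xi}\beta+\frac{B\xi^2}{\beta^2}.$$
The left side has bounded third derivatives, so its first and second derivatives converge too. At $\beta=1$, the derivatives $\partial_\beta$, $\partial_\sigma$, $-\partial_q$, $\partial^2_\beta$ and $-\partial_\beta\partial_q$ are $2/p$ times
$$\langle Y_{(p)},Z^*\rangle,\quad\langle Y_{(p)},\mathcal G\rangle,\quad\operatorname{tr}Y_{(p)},\quad\langle Z^*,\chi Z^*\rangle,\quad\langle\Pi,Z^*\rangle .$$
Since $\langle\mathcal G,Z^*\rangle=o(p)$ and $\sigma^2\langle U,(1-\chi)U\rangle=\langle Z^*,(1-\chi)Z^*\rangle$, we obtain (2). ∎

## C The Expected Determinant

Let $M$ and $\Sigma$ be symmetric $k\times k$ matrices with $0\preceq\Sigma\preceq I$. Let $R$ have $n-1$ independent rows of law $\mathcal N(0,\Sigma/n)$, and set $\mathcal H=M+R^\top R$. Let $r>0$ be such that $K=M+r\Sigma\succ0$, and put $\Psi=rK^{-1/2}\Sigma K^{-1/2}$.

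**Lemma C.1.** *(a) If $nr+\operatorname{tr}\Psi-\operatorname{tr}\Psi^2\ge0$, then*
$$|\mathbb E\det\mathcal H|\le3\sqrt n\,r^{1-n}e^{n(r-1)}\det K .$$
*(b) For each $\gamma>0$ there are $\epsilon_0\in(0,\gamma/2)$ and $\gamma'>0$ with the following property. Suppose that $n$ is large and*
$$k\le\frac n\gamma,\quad\|M\|_{\rm op}\le\frac1\gamma,\quad r\ge\gamma,\quad K\succeq\gamma,\quad\Big|r+\frac{\operatorname{tr}\Psi}n-1\Big|\le\epsilon_0,\quad\frac{\operatorname{tr}\Psi^2}n\le1-\gamma .\tag{3}$$
*Then (a) applies, and*
$$\mathbb E|\det\mathcal H|\le2\,\mathbb E\det\mathcal H,\qquad\mathbb E\big[|\det\mathcal H|\,\mathbf 1_{\mathcal H\not\succeq\gamma'}\big]\le e^{-\gamma'n}\,\mathbb E\det\mathcal H .$$

*Proof.* (a) Let $P(x)=\det(M+x\Sigma)$. A determinant is affine under a rank-one perturbation. Averaging one row at a time gives
$$\mathbb E\det\mathcal H=\big(1+\tfrac1n\partial_x\big)^{n-1}P\big|_{x=0}=n^{1-n}\,\partial_x^{n-1}\big(e^{nx}P(x)\big)\big|_{x=0}.$$
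For real $\psi$, we have $|1-\psi+\psi e^{i\phi}|^2=1-2\psi(1-\psi)(1-\cos\phi)$. Hence, at $x=re^{i\phi}$,
$$|e^{nx}P(x)|\le e^{nr}\det K\cdot\exp\big(-(1-\cos\phi)(nr+\operatorname{tr}\Psi-\operatorname{tr}\Psi^2)\big)\le e^{nr}\det K .$$
Cauchy's estimate and $n!\le3\sqrt n\,(n/e)^n$ give the claim.

(b) The hypothesis of (a) follows from the last two conditions in (3). Define
$$\varphi(x)=x+\frac xn\operatorname{tr}\big((M+x\Sigma)^{-1}\Sigma\big).$$
Then $|\varphi(r)-1|\le\epsilon_0$ and $r\varphi'(r)=\varphi(r)-\frac1n\operatorname{tr}\Psi^2\ge\gamma/2$. Also $|\varphi''|\le C$ on $[r-\gamma/2,r]$. For small $\epsilon_0$, this interval therefore contains $r'$ with $\varphi(r')\le1-2\gamma_1$, where $\gamma_1>0$ depends only on $\gamma$. Put $K'=M+r'\Sigma\succeq\gamma/2$.

Let $\mathsf G$ be a standard Gaussian $(n-1)\times k$ matrix and $\mathsf g$ a standard Gaussian vector. For a compact set $\mathcal T\subset\mathbb R^k$, the inequality of Gordon (1988) gives
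$$\mathbb E\sup_{x\in\mathcal T}\big(\sqrt n\|x\|-\|\mathsf Gx\|\big)\le\mathbb E\sup_{x\in\mathcal T}\langle\mathsf g,x\rangle+C\sup_{x\in\mathcal T}\|x\| .$$
Apply it to $\mathcal T=\{\Sigma^{1/2}V:V^\top K'V\le1\}$ and use Gaussian concentration. With probability at least $1-e^{-\gamma_2n}$, for all $V$,
$$\|\Sigma^{1/2}V\|\le\|RV\|+\beta\,(V^\top K'V)^{1/2},\qquad\text{where }\beta^2=\frac{1-r'-\gamma_1}{r'} .$$
By Cauchy–Schwarz, $r'\|\Sigma^{1/2}V\|^2\le\|RV\|^2+\frac{r'\beta^2}{1-r'}V^\top K'V$. On this event,
$$\mathcal H=K'-r'\Sigma+R^\top R\succeq\gamma_1K'\succeq\gamma_3:=\gamma_1\gamma/2 .$$

Let $\ell(x)=\log\max(|x|,\gamma_3)$ and $\mathsf P=\exp\operatorname{tr}\ell(\mathcal H)$. Then $\mathsf P\ge|\det\mathcal H|$, and $\mathsf P=\det\mathcal H$ when $\mathcal H\succeq\gamma_3$. Writing $R=\mathsf G\Sigma^{1/2}/\sqrt n$, we have almost everywhere
$$\|\nabla_{\mathsf G}\log\mathsf P\|^2\le\frac4n\operatorname{tr}\big(\ell'(\mathcal H)^2(\mathcal H-M)\big)\le C .$$
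Gaussian concentration gives $\mathbb E\,\mathsf P^2\le C(\mathbb E\,\mathsf P)^2$. By Cauchy–Schwarz,
$$\mathbb E[\mathsf P\,\mathbf 1_{\mathcal H\not\succeq\gamma_3}]\le Ce^{-\gamma_2n/2}\,\mathbb E\,\mathsf P .$$
Hence $\mathbb E\det\mathcal H\ge\frac12\mathbb E\,\mathsf P$, and both inequalities follow. ∎

## D The Kac–Rice Bound

### D.1 Effective Noise at a Critical Point

Define $\mathbf X:\mathcal S_d\oplus\mathbb R\to\mathbb R^n$ by
$$\mathbf X(H,x)_k=\sqrt{\frac d{2n}}\operatorname{tr}(X_kH)-\frac{x\,\zeta_k}{\sqrt n}.$$
In orthonormal bases, its entries are independent $\mathcal N(0,1/n)$. With $u_0=\sqrt{p\delta}$ and $u=(Z-Z^*,u_0)$, we have $F_\lambda(Z)=\frac12\|\mathbf Xu\|^2+\lambda\operatorname{tr}Z$. Write
$$S=\nabla F_\lambda(Z),\quad v=\mathbf Xu,\quad w=\mathbf X^\top v=(S-\lambda I,w_0),\quad a=\|u\|,\quad b=\|v\| .$$
A *critical point* is a matrix $Z\succeq0$ with $SZ=0$. To it we attach
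$$r=\frac ba,\qquad\sigma^2=\frac{a^2}{2c_dp},\qquad h=\frac\lambda{r\sigma},\qquad g=(G,g_0)=\frac{u-w/r}\sigma .$$
These definitions and the identity $\langle w,u\rangle=b^2$ give
$$Z-\frac Sr=Z^*+\sigma(G-hI),\qquad\|u\|^2=2c_dp\,\sigma^2,\qquad\langle g,u\rangle=2c_dp\,\sigma(1-r).\tag{4}$$

Let $\Pi$ be the projector on the range of $Z$. The tangent space at $Z$ to the manifold of matrices of the same rank is $T=\{H:\Pi^\perp H\Pi^\perp=0\}$. A subscript $T$ denotes projection or restriction to $T$. The Hessian of $F_\lambda$ along this manifold is
$$\mathcal H=\mathbf X_T^\top\mathbf X_T+D,\qquad DH=SHZ^\dagger+Z^\dagger HS .$$
We have $w_T=-\lambda\Pi$ and $Dw_T=0$. Set
$$M=D+\frac{w_T\otimes w_T}{b^2},\qquad\Sigma=I_T-\frac{u_T\otimes u_T}{a^2},\qquad K=M+r\Sigma .$$
We call the critical point

- *moderate* if $a,b\in[d^{-5},d^5]$ and $\|w\|\le db$;
- *convex* if $S\succeq0$, that is, if it minimizes $F_\lambda$ over $Z\succeq0$;
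- *$\gamma$-stable* if it has rank $p$, its nonzero eigenvalues lie in $[\gamma,1/\gamma]$, $D+r\succeq\gamma$, and (3) holds.

### D.2 Comparison with Gaussian Noise

**Proposition D.1.** *Let $u_0>0$ and $\lambda>0$, and let $\mathcal B\subset\mathcal S_d\oplus\mathbb R$ be a Borel set.*

1. *The expected number of moderate critical points that are convex or $\gamma$-stable and have $g\in\mathcal B$ is at most $d^C\,\mathbb P\big(\operatorname{dist}(\mathbf g,\mathcal B)\le1/d\big)$.*
2. *The expected number of moderate $\gamma$-stable critical points with $\mathcal H\not\succeq\gamma'$ is at most $d^Ce^{-\gamma'n}$.*

*The constants do not depend on $u_0$, $\lambda$ or $\mathcal B$.*

*Proof.* We fix the rank, at the cost of a factor $d+1$. Let $N=\dim\mathcal S_d$. Critical points with $b>0$ are the zeros of
$$(Z,v)\mapsto\big((\mathbf X^\top v+\lambda I)_T,\ \mathbf Xu-v\big),\qquad v\ne0 .$$
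This is a smooth Gaussian field. It is nondegenerate, because the last column of $\mathbf X$ enters only the second component, with coefficient $u_0>0$. At a zero, its Jacobian is $|\det\mathcal H|$.

By the Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6), the expected number of zeros with a given property is an integral over $(Z,v)$. The integrand is the density of the field at $0$, times the conditional expectation of $|\det\mathcal H|$ on that property. We condition further on the normal component $S\in T^\perp$.

*The density.* Given $\mathbf Xu=v$, the vector $\mathbf X^\top v$ is Gaussian on the hyperplane $\langle w,u\rangle=b^2$, with mean $r^2u$ and variance $b^2/n$. The projection of this hyperplane onto $\mathcal S_d$ has Jacobian $u_0/a$. The joint density of $\mathbf Xu$ and of the matrix part of $\mathbf X^\top v$, at $(v,S-\lambda I)$, is therefore
$$\frac a{u_0}\Big(\frac n{2\pi a^2}\Big)^{n/2}\Big(\frac n{2\pi b^2}\Big)^{N/2}e^{-n\|w\|^2/(2b^2)} .$$
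Integrate $v$ in polar coordinates, and change variables from $b$ to $w_0$ using $2b\,db=u_0\,dw_0$. Then use
$$|\mathbb S^{n-1}|\Big(\frac n{2\pi}\Big)^{n/2}\le\sqrt{\frac n\pi}\,e^{n/2},\qquad\frac{\|w\|^2}{b^2}=\frac{\|u-w/r\|^2}{a^2}+2r-1 .$$
The resulting weight with respect to $dZ\,dS\,dw_0$ is at most
$$r^{n-N-2}\,e^{n(1-r)}\,\phi_a(u-w/r),\tag{5}$$
where $\phi_a$ is the isotropic Gaussian density of variance $a^2/n$ on $\mathcal S_d\oplus\mathbb R$.

*The determinant.* Conditionally, $\mathbf X=vw^\top/b^2+P_v^\perp\tilde{\mathbf X}P_u^\perp$, where $\tilde{\mathbf X}$ is an independent copy of $\mathbf X$. So $\mathcal H$ has the law studied in Appendix C, with $M$ and $\Sigma$ as above. Being moderate, convex or stable is determined by $(Z,S,w_0)$.

For a convex point, $\mathcal H\succeq0$, $K\succ0$ and $0\preceq\Psi\preceq I$, so Lemma C.1(a) applies. For a stable point, Lemma C.1(b) applies. In both cases $\det K\le(1+d^2/r)\det(D+r)$, and hence
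$$\mathbb E|\det\mathcal H|\le d^C\,r^{-n}e^{n(r-1)}\det(D+r).$$
The factors $r^{-n}e^{n(r-1)}$ cancel exactly against (5). The integrand is at most
$$d^C\,r^{-N-1}\det(D+r)\,\phi_a(u-w/r).\tag{6}$$

*The change of variables.* Divide the range of $(a,r)$ into $d^C$ cells of relative size $d^{-10}$. In each cell, replace $(a,r)$ by its upper corner $(\bar a,\bar r)$. Since $\|w\|\le db$ and $n\le Cd^2$, the expression (6) is at most a constant times its new value, and $g$ moves by at most $1/d$.

Differentiating $SZ=0$ in a direction $H\in T$ shows that the tangential variation of $S$ is $-DH$. The map $(Z,S,w_0)\mapsto u-w/\bar r$ therefore has Jacobian $\bar r^{-N-1}\det(D+\bar r)$. It is injective on the set that we integrate over. Indeed, $D+\bar r\succ0$ says that the nonzero eigenvalues of $Z$ are the leading eigenvalues of $Z-S/\bar r$.

The integral over a cell is thus at most $d^C$ times the probability, under $\phi_{\bar a}$, of the corresponding event. This proves the first assertion. For the second, take $\mathcal B$ to be the whole space and use the last inequality of Lemma C.1(b). ∎

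## E The Curve of Local Minimizers

When $\delta=0$, we temporarily take an arbitrary $u_0\in(0,d^{-10}]$, so that Proposition D.1 applies. This is undone in Proposition E.4. Throughout, $\epsilon$ is a small constant.

### E.1 Typical Points Are Stable

Define
$$E(\sigma,h)=h^2-4Ah\sigma+3B\sigma^2+\frac\delta{\sigma^2}-2\bar c,\qquad\hat\lambda(\sigma,h)=\frac{\sigma h\,(\bar c+Ah\sigma-B\sigma^2)}c .$$
The system (1) reads $E=0$, $\hat\lambda=\lambda$. On the arc, the Jacobian of $(E,\hat\lambda)$ is $-4L/c$, where
$$L=(cr+Aq)(\bar c+2Aq-3B\xi)-Bq(q-2A\xi).$$
The first equation in (1) can be written as
$$\delta+\xi(2Aq-3B\xi)=2\xi(\bar c+2Aq-3B\xi)-q(q-2A\xi).$$
Substituting it and expanding gives
$$\Lambda:=\frac\delta\xi+2Aq-3B\xi+\frac{h^2(h-2A\sigma)^2}{h^2+2cr}=\frac{4L}{h^2+2cr}.\tag{7}$$
Admissibility gives $\Lambda>0$ for $\xi>0$, and $\Lambda=\bar c>0$ at $\xi=0$. Hence $\Lambda,L\ge\gamma$ on the arc.

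Since $c\,\lambda'(\xi)=L/(q-2A\xi)$, the function $\lambda(\xi)$ is strictly increasing. We write $(\sigma_\lambda,h_\lambda,r_\lambda)$ for the point of the arc with a given $\lambda\in[\lambda_\infty,\lambda_0]$.

**Lemma E.1.** *There are $\rho,\gamma>0$ such that the following holds for small $\epsilon$. Let $\lambda\in[\lambda_\infty,\lambda_0]$ with $\lambda\ge d^{-2}$. Let $Z$ be a moderate critical point of rank $p$ with $D+r\succ0$. Suppose that $g$ is $\epsilon$-typical and that $(\sigma,h)$ is within $\rho$ of $(\sigma_\lambda,h_\lambda)$. Then $(\sigma,h,r)$ is within $C\epsilon$ of $(\sigma_\lambda,h_\lambda,r_\lambda)$, and $Z$ is $\gamma$-stable.*

*Proof.* By (4) and $D+r\succ0$, we have $Z=Y_{(p)}$ with $Y=Z^*+\sigma(G-hI)$. Inserting (2) into (4) gives
$$E(\sigma,h)=O(\epsilon),\qquad r=1-\mathcal I/c+O(\epsilon).$$
When $\delta=0$, the contribution of $u_0$ is negligible because $\sigma\ge d^{-6}$. Since $\lambda=\sigma hr$, we get $\hat\lambda(\sigma,h)=\lambda+O(\epsilon)$. The inverse function theorem, applied uniformly along the compact arc, gives the first claim.

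By admissibility, the eigenvalues $y_i-q$ of $Z$ and the differences $y_i-y_j$, for $i\le p<j$, lie in $[\gamma,1/\gamma]$. On $T$ we have $D+r=r\chi^{-1}$. So $D+r\succeq\gamma$, and $M$ is bounded because $\|w_T\|^2/b^2=h^2/(2c_d)$. Next,
$$\frac Kr=K_1-\frac{U_T\otimes U_T}{2c_dp},\qquad K_1=\chi^{-1}+\frac{h^2}{2c_dr}\,\frac{\Pi\otimes\Pi}p .$$
By the Sherman–Morrison formula, (2), (4) and (7),
$$\frac1p\langle U_T,K_1^{-1}U_T\rangle=\frac{\langle U,\chi U\rangle}p-\frac{h^2}{h^2+2c_dr}\Big(\frac{\langle\Pi,U\rangle}p\Big)^2=2c_d-\Lambda+O(\epsilon).$$
Since $\Lambda\ge\gamma$, we get $K\succeq\gamma$.

Finally, $rK^{-1}\Sigma-\chi$ has bounded norm and rank at most $3$. Hence
$$\frac{\operatorname{tr}\Psi}n=\frac{\mathcal I}c+O(\epsilon)=1-r+O(\epsilon),\qquad\frac{\operatorname{tr}\Psi^2}n=\frac{\mathcal R}c+O(\epsilon)\le1-\gamma .$$
The constant $\gamma$ does not depend on $\epsilon$, so (3) holds for small $\epsilon$. ∎

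### E.2 The Convex Minimizers

**Lemma E.2.** *Let $Z$ be a convex critical point for some $\lambda\ge\lambda_0$. Suppose that $0<b\le C\sqrt p$ and that $g$ is $\epsilon$-typical.*

1. *If $\lambda=\lambda_0$, then $(\sigma,h)=(\sigma_0,h_0)+O(\sqrt\epsilon)$, and $Z$ has rank $p$.*
2. *If $h\ge h_0-C\sqrt\epsilon$, then the $(p+1)$-th smallest eigenvalue of $S$ is at least $\gamma$.*

*Proof.* By (4), $Z=(Z^*+\sigma(G-hI))^+$.

*1.* Using the same $G$, write $Z^*+\sigma_0(G-h_0I)=Z'-S'/r_0$, with $Z',S'\succeq0$ and $S'Z'=0$. Since $q_0\in\operatorname{Gap}(\xi_0)$, the matrix $Z'$ has rank $p$, and $S'\succeq\gamma\Pi'^\perp$, where $\Pi'$ projects on the range of $Z'$.

Put $u'=(Z'-Z^*,u_0)$ and $w'=r_0(u'-\sigma_0g)$. Let $\langle\cdot,\cdot\rangle_*$ be the inner product divided by $2c_dp$. By (1), (2) and (4),
$$\|u\|_*=\sigma,\quad\langle g,u\rangle_*=\sigma(1-r),\quad\|u'\|_*=\sigma_0+O(\epsilon),\quad\langle g,u'\rangle_*=\sigma_0(1-r_0)+O(\epsilon).$$
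The matrix part of $w-w'$ is $S-S'$, and $r\sigma\le C$. Computing $\langle w-w',u-u'\rangle_*$ in two ways gives
$$-\langle S,Z'\rangle_*-\langle S',Z\rangle_*=(r+r_0)\big(\sigma\sigma_0-\langle u,u'\rangle_*\big)+(r\sigma-r_0\sigma_0)^2+O(\epsilon).$$
Therefore
$$\frac1\sigma\Big\|u-\frac\sigma{\sigma_0}u'\Big\|_*^2+(r\sigma-r_0\sigma_0)^2+\langle S',Z\rangle_*\le C\epsilon(1+\sigma).\tag{8}$$

Let $Q=\Pi'^\perp Z^*\Pi'^\perp$. It has rank at most $p$ and satisfies $0\preceq Q\preceq CS'$. By (2), $\operatorname{tr}Q=p(A\xi_0+O(\epsilon))$, so $\gamma\le\|Q\|_*\le C$. Moreover,
$$\Big\langle Q,u-\frac\sigma{\sigma_0}u'\Big\rangle_*=\langle Q,Z\rangle_*+\Big(\frac\sigma{\sigma_0}-1\Big)\|Q\|_*^2 .$$
With (8), this gives $|\sigma-\sigma_0|\le C\sqrt\epsilon\,(1+\sigma)$, so $\sigma=\sigma_0+O(\sqrt\epsilon)$. Then (8) gives $h=\lambda_0/(r\sigma)=h_0+O(\sqrt\epsilon)$. Thus $y_{p+1}<\sigma h<y_p$, and $Z$ has rank $p$.

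*2.* Let $\psi(x)$ be the $(p+1)$-th largest eigenvalue of $Z^*/x+G$. This function is continuous, nonincreasing and at most $3$. Since $q_0$ lies in the gap, we can fix $\sigma_1<\sigma_0$ and a small $\gamma$, both independent of $\epsilon$, such that $\psi(\sigma_1)\le h_0-2\gamma$.

We claim that $h\ge\psi(\sigma)+\gamma$. Otherwise there is $\sigma'\in(\sigma,\sigma_1]$ with $h=\psi(\sigma')+\gamma$. For small $\gamma$, the matrix $Z^*+\sigma'(G-hI)$ then has exactly $p$ positive eigenvalues.

If $P$ is the projection on a closed convex set, then $\|P(z+xH)-z\|/x$ is nonincreasing in $x>0$ (Calamai and Moré, 1987, Lemma 2.2). Apply this with $z=Z^*$ and $H=G-hI$. By (4) at $\sigma$ and (2) at $\sigma'$, we get $E(\sigma',h)\le C\epsilon$.

On the other hand, $2Ah_0>3B\sigma_0$ implies that $E(\cdot,h_0)$ is strictly decreasing on $(0,\sigma_0]$. Also $h_0\ge2A\sigma'$, so $E(\sigma',\cdot)$ is nondecreasing beyond $h_0$. Hence $E(\sigma',h)\ge E(\sigma_1,h_0)-C\sqrt\epsilon$, where $E(\sigma_1,h_0)>0$. This is a contradiction for small $\epsilon$.

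The eigenvalue in the statement equals $\lambda(1-\psi(\sigma)/h)$, which is at least $\lambda_0\gamma/(3+\gamma)$. ∎

### E.3 Continuation

For $W,W'\in\mathbb R^{d\times p}$, let $\operatorname{dist}(W,W')=\min_O\|W-W'O\|$, where $O$ ranges over orthogonal matrices. Call a critical point $W_\circ$ of $f_{\lambda_\circ}$ *nondegenerate* if its singular values lie in $[\gamma,1/\gamma]$ and all but $p(p-1)/2$ eigenvalues of its Hessian are at least $\gamma$.

The exceptional eigenvalues are the zeros due to rotations. So the Hessian is at least $\gamma$ on their orthogonal complement $\{V:W_\circ^\top V\text{ symmetric}\}$. We will use the bound
$$\|\mathbf XH\|\le C\|H\|\qquad\text{for all }H\in\mathcal S_d\text{ of rank at most }2p.\tag{9}$$

**Lemma E.3.** *Assume (9), and let $W_\circ$ be nondegenerate for $\lambda_\circ$. There is a constant $\rho_1>0$ with the following property. If $\operatorname{dist}(W,W_\circ)\le\rho_1$ and $V=W-W_\circ O$ attains the distance, then*
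$$\langle\nabla f_\lambda(W),V\rangle\ge\gamma\|V\|^2-C\sqrt p\,|\lambda-\lambda_\circ|\,\|V\| .$$
*If $|\lambda-\lambda_\circ|\le d^{-2}$, then $f_\lambda$ has a critical point within distance $C\sqrt p\,|\lambda-\lambda_\circ|$ of $W_\circ$.*

*Proof.* We have
$$\nabla^2f_\lambda(W)[V,V]=\|\mathbf X(WV^\top+VW^\top)\|^2+2\langle\nabla F_\lambda(WW^\top),VV^\top\rangle.\tag{10}$$
By (9), this Hessian is $C$-Lipschitz in $W$ as long as $\|W\|_{\rm op}\le C$. Optimality of $O$ makes $(W_\circ O)^\top V$ symmetric. Integrate (10) along the segment from $W_\circ O$ to $W$, and use $\nabla f_\lambda(W)-\nabla f_{\lambda_\circ}(W)=2(\lambda-\lambda_\circ)W$. This gives the inequality.

Now minimize $f_\lambda$ over $\{\operatorname{dist}(\cdot,W_\circ)\le C'\sqrt p\,|\lambda-\lambda_\circ|\}$, with $C'$ large. On the boundary, the inward direction $-V$ strictly decreases $f_\lambda$. So the minimizer is interior. ∎

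**Proposition E.4.** *Let $u_0=\sqrt{p\delta}$. With high probability, (9) holds, $\|\mathbf X\|_{\rm op}\le d$, $F_0(0)\le Cp$, and the following are true.*

1. *For each $\lambda$ of the slow stage, $F_\lambda$ has a minimizer $Z_\lambda\succeq0$ at which the $(p+1)$-th smallest eigenvalue of the gradient is at least $\gamma$.*
2. *There are $\lambda_0>\lambda_1>\dots>\lambda_J=\lambda_\infty$, with steps at most $d^{-2}$, and nondegenerate critical points $W_j$ of $f_{\lambda_j}$ such that $W_0W_0^\top=Z_{\lambda_0}$ and*
$$\operatorname{dist}(W_j,W_{j+1})\le C\sqrt p\,(\lambda_j-\lambda_{j+1}).$$
3. *The matrix $\hat Z=W_JW_J^\top$ satisfies the two formulas of Theorem 2 up to $C\epsilon$. If $\xi_\infty=0$, then $\hat Z=Z^*$.*

*Proof.* First let $u_0>0$. Take a grid of mesh at most $d^{-50}$, with $d^C$ points, from $\lambda_0$ down to $\max(\lambda_\infty,d^{-2})$. We work on the following event.

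- The bound (9) holds, $\|\mathbf X\|_{\rm op}\le d$, and $b/a\in[\frac12,2]$ at $Z=0$. These are standard Gaussian estimates, since $n\asymp pd$.
- At every $\lambda$ of this grid or of the slow stage, every moderate convex or stable critical point is $\epsilon/2$-typical.
- At the same values of $\lambda$, every moderate stable critical point has $\mathcal H\succeq\gamma'$.

Here stability is meant with the constant of Lemma E.1. By Proposition D.1, Lemma B.2 and a union bound, this event fails with exponentially small probability, uniformly in $u_0$.

*The slow stage.* A minimizer satisfies $F_\lambda(Z)\le F_\lambda(0)\le Cp$, so $b\le C\sqrt p$ and $a\le Cp$. If $Z\neq0$, then $\lambda\le\|w\|\le db\le d^2a$. If $Z=0$, then $a$ and $b$ are bounded below. So every minimizer is moderate, and hence typical.

Let $\mathbf y=\sqrt{d/2n}\,(z_k)_{k\le n}$. By the optimality conditions, $-v/\lambda$ minimizes $\frac\lambda2\|x\|^2-\langle x,\mathbf y\rangle$ over the vectors $x$ for which the matrix part of $\mathbf X^\top x$ is $\preceq I$. Comparing two values of $\lambda$ shows that $b/\lambda$ is nonincreasing. Thus $h=\lambda\sqrt{2c_dp}/b$ is nondecreasing in $\lambda$. The two parts of Lemma E.2 now give assertion 1.

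*The induction.* We construct critical points $Z_j=W_jW_j^\top$ that are moderate, stable, $\epsilon/2$-typical, and have $(\sigma,h,r)$ within $C\epsilon$ of $(\sigma_{\lambda_j},h_{\lambda_j},r_{\lambda_j})$. Lemmas E.2 and E.1 provide $Z_0$.

Given $Z_j$, our event gives $\mathcal H\succeq\gamma'$. When $W_j^\top V$ is symmetric, put $H=W_jV^\top+VW_j^\top$. Then (10) equals $\langle H,\mathcal HH\rangle$, and $\|H\|^2\ge2\gamma\|V\|^2$. So $W_j$ is nondegenerate, with a constant independent of $j$. Lemma E.3 yields $W_{j+1}$.

At $Z_j$ we have $a\asymp b\asymp\sqrt p\,\lambda_j\ge d^{-2}$, and $\|\mathbf X\|_{\rm op}\le d$. The step is at most $d^{-50}$, so $\sigma$, $h$, $r$, $g$ and the spectrum of $D$ move by less than $1/d$. The new point therefore satisfies the hypotheses of Lemma E.1. It is stable and within $C\epsilon$ of the arc. By our event, it is $\epsilon/2$-typical. This closes the induction.

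The formulas in assertion 3 follow from $a^2=2c_dp\sigma^2$ and $b=ra$.

*Removing the auxiliary noise.* Let $\delta=0$, fix $d$, and let $u_0\downarrow0$ along a sequence. By Fatou's lemma, with the same probability our event holds along a subsequence. The conclusions obtained so far are closed conditions on bounded matrices, so they pass to the limit.

*The endpoint.* If $\xi_\infty=0$, the last grid point has $\lambda=d^{-2}$ and $\|Z-Z^*\|\le C\sqrt p\,d^{-2}$. Both matrices have rank $p$ and nonzero eigenvalues bounded below. So the last $W_j$ is within $C\sqrt p\,d^{-2}$ of a factor $W^*$ of $Z^*$.

The point $W^*$ is critical for $f_0$. It is nondegenerate, because the Hessian (10) is Lipschitz in $W$ and $\lambda$. We append $(0,W^*)$ to the sequence. ∎

## F Proof of Theorem 2

We work on the event of Proposition E.4, which does not depend on $m$.

**The slow stage.** For $\lambda>0$, the function $f_\lambda$ is a coercive polynomial. Its gradient flow converges, by the Łojasiewicz inequality. For almost every initial condition, the Hessian at the limit is positive semidefinite (see Bah et al., 2022). Preimages of null sets by finite-time flow maps are null, and there are countably many choices of integer holding times. So for almost every $W(0)$, this property holds at every step of the slow stage.

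Let $W$ be such a limit, with $Z=WW^\top$ and $S=\nabla F_\lambda(Z)$. Then $SZ=0$. If $\operatorname{rank}W<m$, take $V=xy^\top$ with $Wy=0$ in (10). This gives $S\succeq0$, so $Z$ is a global minimizer. If $\operatorname{rank}W=d$, then $S=0$. These two cases settle $m\ge d$.

If $\operatorname{rank}W=m\ge p$ and $S\not\succeq0$, then $S$ has at least $p+1$ nonpositive eigenvalues. By Proposition E.4(1),
$$\gamma\le\|S-\nabla F_\lambda(Z_\lambda)\|\le d\,\|\mathbf X(Z-Z_\lambda)\|\le d\sqrt{2\big(F_\lambda(Z)-F_\lambda(Z_\lambda)\big)} .$$
A flow that starts less than $\gamma^2/(2d^2)$ above the minimum therefore converges to a global minimizer.

At the first value of $\lambda$, we have $\nabla F_\lambda(0)\succ0$. The identity $0=\langle S,Z\rangle=\|\mathbf XZ\|^2+\langle\nabla F_\lambda(0),Z\rangle$ then shows that $0$ is the only critical point. Each later step starts at most $\eta+d^{-4}\operatorname{tr}Z_\lambda\le Cd^{-3}$ above the minimum. Hence every step ends, and $t_\eta<\infty$.

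The minimizer $Z_{\lambda_0}$ is unique. Indeed, all minimizers have the same gradient, whose kernel has dimension $p$. A second minimizer would give a segment of minimizers of rank at most $p$, contradicting Lemma E.3. By coercivity, $Z(t_\eta)\to Z_{\lambda_0}$ as $\eta\to0$.

**The fast stage for $m=p$.** Let $e_j=\operatorname{dist}(W(t),W_j)$ at the time when $\lambda(t)$ reaches $\lambda_j$, with $e_0$ taken at $t_\eta$. For small $\eta$, we have $e_0\le\rho_1/2$. The next step lasts
$$T_j=\frac{d\,(\lambda_j-\lambda_{j+1})}{\lambda_0-\lambda_\infty}\le\frac Cd .$$
Lemma E.3 and Proposition E.4(2) give
$$e_{j+1}\le e^{-\gamma T_j}e_j+C\sqrt p\,(\lambda_j-\lambda_{j+1})\le e^{-\gamma T_j}e_j+\frac{C\sqrt p}d\big(1-e^{-\gamma T_j}\big).$$
Hence $e_j\le\max(e_0,C\sqrt p/d)$ for all $j$, and the flow stays in the region where Lemma E.3 applies. After the ramp, the same lemma shows that $\operatorname{dist}(W(t),W_J)$ decays at rate $\gamma$.

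Let $\bar Z(t)$ be the trajectory of the fast stage started exactly at $W_0$. We have shown that $\bar Z(t)\to\hat Z$. In particular $\hat Z$ does not depend on $\epsilon$, so the errors $C\epsilon$ in Proposition E.4(3) are $o(1)$.

**The fast stage for $m>p$.** As $\eta\to0$, the point $W(t_\eta)$ approaches the set of right rotations of $[W_0,0]$. The flow commutes with these rotations and preserves zero columns. By continuous dependence on initial conditions, $Z(t_\eta+t)\to\bar Z(t)$ for each fixed $t$. This gives the double limit.

If $\xi_\infty=0$, the dynamics after the ramp is the gradient flow of the polynomial $f_0\ge0$. This polynomial vanishes on the compact set $\{WW^\top=Z^*\}$. By the Łojasiewicz inequality, a trajectory started near this set has finite length, and the length tends to zero with the initial distance. So the flow converges for small $\eta$, and its limit tends to $Z^*$. ∎

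## G Admissible Intervals

By concavity of $x'_\xi$, if $x_\xi'(\omega_*)>0$, then
$$\inf\operatorname{Gap}(\xi)\le x_\xi(\omega)\ \text{ for }0<\omega\le\omega_*,\qquad\sup\operatorname{Gap}(\xi)\ge x_\xi(\omega)\ \text{ for }\omega_*\le\omega<1.\tag{11}$$

**Lemma G.1.** *Suppose that $\vartheta>\sqrt{s\xi}$, that $\vartheta+s\xi/\vartheta\le\sup\operatorname{Gap}(\xi)$, and that $2s\xi/\vartheta\le q<\sup\operatorname{Gap}(\xi)$. Then $\mathcal R(\xi,q)\le1-\kappa^*/2$.*

*Proof.* Compress $Z^*+\sqrt\xi\,\mathcal G$ to $\ker Z^*$. By interlacing, $\nu_\xi^-$ is stochastically dominated by the semicircle law of variance $s\xi$. Each $x\in\operatorname{supp}\nu_\xi^+$ can be written as $\omega+s\xi/\omega$ with $\omega\ge\vartheta$. Then
$$\int\frac{d\nu_\xi^-(y)}{(x-y)^2}\le\frac1{\omega^2-s\xi},\qquad0<x-q\le\frac{\omega^2-s\xi}\omega .$$
The double integral in $\mathcal R$ is therefore at most $1$. ∎

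### G.1 Proof of Theorem 1

By Theorem 2, it is enough to find an admissible interval $[0,\xi_0]$. Recall that $\delta=0$ and $\bar c>0$.

**Narrow teachers.** We show that such an interval exists if some $\vartheta\in(0,1)$ satisfies
$$27\kappa^*\vartheta^2<4(1-\vartheta)^3,\qquad4-8A\vartheta+3B\vartheta^2<2\bar c .\tag{12}$$

Put $\omega_1=(2+\vartheta)/3$. For $\xi\le\vartheta^2$, use $\theta\ge1$ and note that the resulting lower bound is smallest at $\xi=\vartheta^2$. This gives
$$x_\xi(\omega_1)-\vartheta-\frac\xi\vartheta\ge\frac{(\omega_1-\vartheta)^2(1-\omega_1)-\kappa^*\vartheta^2}{\omega_1(1-\omega_1)}>0 .$$
Since $x_\xi(\vartheta)\le\vartheta+\xi/\vartheta$, the derivative $x_\xi'$ is positive somewhere in $(\vartheta,\omega_1)$. By (11),
$$\inf\operatorname{Gap}(\xi)\le2\sqrt\xi,\qquad\sup\operatorname{Gap}(\xi)>\vartheta+\xi/\vartheta .$$

For $0<\xi\le\vartheta^2$, the polynomial $q^2-4Aq\xi+3B\xi^2-2\bar c\xi$ is negative at $q=2\xi/\vartheta$, by (12) and $\bar c>0$. So $q(\xi)$ is real and $q(\xi)>2\xi/\vartheta$. Hence there is a first $\xi_0<\vartheta^2$ with $q(\xi_0)=\vartheta+\xi_0/\vartheta$. This value exceeds $2\sqrt{\xi_0}$, so conditions 1 and 3 hold.

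Since $B\le A$ and $q\ge2\xi$, we have $r>0$, and $2Aq>3B\xi$ for $\xi>0$. Lemma G.1 gives $\mathcal R\le1-\kappa^*/2<c$. So the interval is admissible.

It remains to check (12).

- *Case (a).* The Marchenko–Pastur law of mean $1$ and ratio $\kappa^*$ has inverse moments $1/s$ and $1/s^3$. So $A=(1-\sqrt{\kappa^*})^2$ and $B=A^2$. With $\vartheta=2/(3A)$, the left side of the second inequality is zero. For $\kappa^*\le1/300$, we have $\vartheta\le0.751$, and $27\kappa^*\vartheta^2<0.051<0.061<4(1-\vartheta)^3$.
- *Case (b).* Take $\vartheta=2\tau/(3s)$. The hypothesis is the first inequality in (12), and it forces $\vartheta<1$. Moreover,
$$4-8A\vartheta+3B\vartheta^2\le\int\Big(2-\frac{s\vartheta}\theta\Big)\Big(2-\frac{3s\vartheta}\theta\Big)d\nu^*\le0 .$$
- *Case (d).* The hypothesis reads $4-8A+3B<2\bar c$. Take $\vartheta$ close to $1$.

**Teachers of nearly full rank.** In case (c), we have $B\le s(s-\kappa^*/\tau^2)\le-s/(3\tau^2)$. So $q(\xi)$ is real, $r>0$, and $2Aq>3B\xi$ for $\xi>0$. Moreover $q\ge\sqrt s\,\xi/\tau\ge8s\xi$.

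For $\xi\le1/16$, we have $x_\xi'(1/2)\ge1-4\xi>0$. Applying (11) at $1/2$ and at $\sqrt{s\xi}$ gives
$$\sup\operatorname{Gap}(\xi)\ge\frac38,\qquad\inf\operatorname{Gap}(\xi)\le2\sqrt{s\xi}-\frac{\kappa^*\xi}\tau .$$
The last bound is always at most $1/18$, and it is negative at $\xi=1/16$.

Let $\xi_0$ be the first point at which $\xi=1/16$ or $q(\xi)=1/4$. In both cases $q(\xi_0)\in\operatorname{Gap}(\xi_0)$. Lemma G.1 with $\vartheta=1/4$ gives $\mathcal R<c$ on $[0,\xi_0]$. ∎

### G.2 Proof of Corollary 3

Here $A=B=1$ and $\bar c=c-1$. For $\xi<1$,
$$\operatorname{Gap}(\xi)=(2\sqrt\xi,\,1+\xi),\qquad q(\xi)=2\xi+\sqrt{\xi^2+2\bar c\,\xi-\delta},\qquad\mathcal R=\frac{(1+\xi-q)^2}{1-\xi}.$$
Let $\xi_\infty=-\bar c+\sqrt{\bar c^2+\delta}$, the larger zero of the radicand. The hypothesis $2c>1+\delta$ means that $\xi_\infty<1$.

We have $q<1+\xi$ at $\xi_\infty$, and $q>1+\xi$ at $\xi=1$. Choose $\xi_0$ slightly below the first point where $q=1+\xi$. Then conditions 1 and 3 hold.

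On $[\xi_\infty,\xi_0]$, we have $q\ge2\xi$ and $\bar c+\xi\ge\sqrt{\bar c^2+\delta}>0$. This gives $r>0$ and $\mathcal R\le1-\xi<c$, and also $2q>3\xi$ for $\xi>0$. The interval is admissible, and Theorem 2 gives the error $2c\,\xi_\infty-\delta$. ∎
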